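# The Price of Determinism: Tight Bounds on Concurrent Scheduling for Blockchains

Claude

*Autonomous unpublished manuscript*

## Abstract

The replicas of a blockchain must order conflicting transactions identically, although a transaction's execution time can differ from one replica to another. We determine the worst-case cost of this requirement in the graph scheduling model of Hay and Friedman. The *price of determinism* is the average slowdown of the replicas under the best common schedule, relative to what each could achieve alone.

Consider blocks of $n$ transactions that access at most $k$ objects each, for a fixed $k\ge2$, and replicas with $P$ cores. We prove that the price is $\Theta(\Phi_k)$, where
$$\Phi_k=\min\Big\{P^{1-1/k},\ (n/\ln n)^{\frac{k-1}{2k-1}}\Big\},$$
provided there are at least $C_k\Phi_k\ln^2(2\Phi_k)$ replicas. The lower bound holds even if the scheduler knows all execution times. The upper bound is attained in expectation by a polynomial-time scheduler that knows none of them, as long as they do not depend on its random bits. For unrestricted transactions and $R$ replicas, the price is $\Theta(\min\{P,R,\sqrt n\})$.

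Finally, for independent random execution times and unboundedly many cores, we characterize the optimal expected latency of every block, up to polylogarithmic factors, by a clustered version of the chromatic number.

## 1 Introduction

Concurrent execution of smart contracts differs from ordinary concurrency control in one basic respect. A stand-alone database may resolve a conflict in favor of whichever transaction is ready first. A replicated state machine has to resolve it in the same way at every replica.

Hay and Friedman [1] formalized this requirement. In their Batch-Schedule-Execute paradigm, all replicas execute a block according to one acyclic graph that orders every conflicting pair. They showed that the order produced by consensus can be a very poor choice, and that minimal coloring is optimal when all transactions take the same time. They left heterogeneous execution times largely open.

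Their model gives each transaction a single length. Real execution times also depend on caches, storage and background work, all of which are local to a replica. A stand-alone server can work around a stalled transaction, while a replica must delay everything that the schedule placed after it. This loss of flexibility is a recognized drawback of deterministic databases [2]. It raises the question that we answer here: *how much concurrency is lost merely because the replicas must use the same schedule?*

Take transfers, each of which updates two accounts. A stand-alone server that greedily starts any transfer whose accounts are free is always within a factor 3 of optimal (§2). We show that with enough replicas, the best common schedule can lose a factor of
$$\Theta\big(\min\{\sqrt P,\ (n/\ln n)^{1/3}\}\big),$$
and never more. In particular, there are blocks on which every replica could run within a constant factor of perfect $P$-fold speedup, while any common schedule limits almost all replicas to a speedup of $O(\sqrt P)$. This loss is unrelated to the hardness of coloring. It persists with unlimited computation and full knowledge of the future.

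**Summary of Contributions.**

1. We determine the price of determinism, up to a constant factor, for transactions that access at most $k$ objects, for every fixed $k\ge 2$ and sufficiently many replicas (Theorem 1). This is our main result.
2. We attain this bound in expectation with a hashing scheduler that handles both reads and writes and needs no time estimates (§4). Execution times must be independent of its random bits.
3. Our lower bound applies to 99% of the replicas, so waiting only for a quorum does not help. It survives deferring half of the block. Against schedules chosen before the stalls occur, it holds up to a logarithmic factor for independent, identically distributed stalls (§5).
4. We determine the price for arbitrary conflict graphs and any number of replicas, up to a constant factor (Theorem 2).
5. For unboundedly many cores, we extend the equivalence between latency and coloring to independent random lengths, with polylogarithmic loss (Theorem 3).

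**Paper Roadmap.** §2 presents the model. §3 defines the price of determinism and settles the unrestricted case. §4 and §5 prove the two halves of the main theorem. §6 considers random lengths. Related work appears in §7 and a discussion in §8. Two proofs are deferred to the appendices.

## 2 Background

**Blocks and Conflicts.** A block is a set $\mathcal T$ of transactions with known read-sets and write-sets. Two transactions *conflict* if one writes an object that the other accesses. These pairs form the conflict graph $G$. Every graph arises in this way, using one object per edge. A block is *$k$-bounded* if each transaction accesses at most $k$ objects.

**Schedules.** As in [1], a *schedule* $S$ is a directed acyclic graph on $\mathcal T$ with a directed path between every two conflicting transactions. A transaction runs without preemption, and only after its predecessors have finished. Given lengths $\ell:\mathcal T\to\mathbb R_{>0}$, let $\ell(U)$ be the total length of a set $U$. The *latency* $\mathrm{Lt}_\ell(S)$ is the largest total length of a directed path.

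A total order $<$ defines a schedule $S_<$, which directs every conflict according to $<$. If $<$ is a topological order of $S$, then every path of $S_<$ is a subsequence of a path of $S$. It therefore suffices to consider total orders. When orders of disjoint sets are concatenated, the latency is at most the sum of their latencies.

**Cores.** Let $\mathrm{Time}_\ell(S)$ be the shortest time in which $P$ cores can execute $S$. By Graham's list scheduling bound [3],
$$\mathrm{Lt}_\ell(S)\le \mathrm{Time}_\ell(S)\le \mathrm{Lt}_\ell(S)+\ell(\mathcal T)/P. \tag{1}$$
Any greedy execution of $S$ meets the upper bound, without knowing $\ell$.

Let $\mathrm{Opt}_\ell=\min_S\mathrm{Time}_\ell(S)$. Each of the following is at most $\mathrm{Opt}_\ell$:

- the length of any transaction;
- the total length of the writers of any one object;
- the quantity $\ell(\mathcal T)/P$.

**Execution without Replication.** Suppose that each transaction writes all of its at most $k$ objects. Let a server start a transaction whenever its objects and some core are free. Until the last transaction finishes, either all cores are busy or one of that transaction's objects is in use. The server therefore finishes within $(k+1)\mathrm{Opt}_\ell$. This is the usual greedy argument for file transfers [4].

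## 3 The Price of Determinism

**Definition 1.** The *slowdown* of $S$ for $\ell$ is $\mathrm{Time}_\ell(S)/\mathrm{Opt}_\ell$. The *price of determinism* is
$$\mathrm{PoD}(n,P,R)=\sup\ \min_S\ \frac1R\sum_{i=1}^R\frac{\mathrm{Time}_{\ell_i}(S)}{\mathrm{Opt}_{\ell_i}} .$$
The supremum is over blocks of at most $n$ transactions and length functions $\ell_1,\dots,\ell_R$, one per replica. We write $\mathrm{PoD}_k$ for the restriction to $k$-bounded blocks.

The schedule in this definition may depend on all the $\ell_i$. A lower bound on the price thus applies no matter how the replicas communicate in order to choose it.

For $n\ge3$ and $k\ge 1$, let $\Phi_k=\min\{P^{1-1/k},(n/\ln n)^{(k-1)/(2k-1)}\}$. Constants in statements about $k$-bounded blocks may depend on $k$.

**Theorem 1 (Bounded Transactions).** *Fix $k\ge2$.*

*(a) A randomized polynomial-time algorithm, given $P$ and a $k$-bounded block of at most $n$ transactions, outputs a schedule whose expected slowdown is $O(\Phi_k)$ for every fixed $\ell$.*

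*(b) There is a constant $C_k$ such that, for every $R\ge C_k\Phi_k\ln^2(2\Phi_k)$, there are a $k$-bounded block of at most $n$ transactions and lengths $\ell_1,\dots,\ell_R$ for which every schedule has slowdown $\Omega(\Phi_k)$ on at least 99% of the replicas.*

*Consequently, $\mathrm{PoD}_k(n,P,R)=\Theta(\Phi_k)$ for such $R$.*

We begin with the simpler case of unrestricted transactions.

**Theorem 2 (Arbitrary Conflicts).** $\mathrm{PoD}(n,P,R)=\Theta(\min\{P,R,\sqrt n\})$.

*Proof.* **(upper bounds)** By (1), it suffices to bound latency. Every schedule has latency at most $\ell(\mathcal T)\le P\cdot\mathrm{Opt}_\ell$.

For the bound $R$, assign each transaction $v$ to a replica $i$ that maximizes $\ell_i(v)/\mathrm{Opt}_{\ell_i}$. Order the part assigned to $i$ according to an optimal schedule for $\ell_i$, and concatenate the parts. For every $j$, a path $\gamma$ inside part $i$ satisfies $\ell_j(\gamma)/\mathrm{Opt}_{\ell_j}\le\ell_i(\gamma)/\mathrm{Opt}_{\ell_i}\le1$. The latency for $\ell_j$ is therefore at most $R\cdot\mathrm{Opt}_{\ell_j}$.

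For the bound $\sqrt n$, repeatedly remove a conflict-free set of at least $\sqrt n$ transactions. There are at most $\sqrt n$ such sets, each with latency at most $\mathrm{Opt}_\ell$. Fewer than $\sqrt n$ of the remaining transactions can run simultaneously, so their total length is at most $\sqrt n\,\mathrm{Opt}_\ell$.

**(lower bound)** Let $s=\lfloor\min\{P,R/2,\sqrt n\}\rfloor$. Slowdowns are at least 1, so we may assume that $s$ is large. The transactions form an $s\times s$ grid, and two of them conflict if they lie in different rows and different columns. For each of the $2s$ lines (rows and columns) $Y$, let $\ell_Y$ be $s^2$ on $Y$ and 1 elsewhere. A line is conflict-free, so $\mathrm{Opt}_{\ell_Y}\le2s^2$.

Fix a total order. It arranges the members of each line in a sequence with $s-1$ gaps. Call a gap *broken* if some other transaction lies inside it. Each of the $s^2-1$ consecutive pairs of the total order belongs to at most one line. Hence at least $2s(s-1)-(s^2-1)=(s-1)^2$ gaps are broken.

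Suppose that $Y$ has $b$ broken gaps, and choose a transaction inside every third one. Each chosen transaction conflicts with all but one member of $Y$. At least three members of $Y$ lie between successive chosen transactions, so one of them conflicts with both. This gives a directed path through at least $b/3-1$ members of $Y$.

The average slowdown over the lines is thus $\Omega(s)$. Assign each $\ell_Y$ to $\lfloor R/2s\rfloor$ replicas. This accounts for at least half of the replicas, and proves the bound. ∎

## 4 Hashed Scheduling

This section proves Theorem 1(a). Call a set of transactions *$w$-exclusive* if each member writes at most $w$ objects, and two members conflict only when they write a common object. We first analyze two ways of ordering such sets.

### 4.1 Random Orders

**Lemma 1.** *Suppose that a conflict graph has at most $n$ vertices and maximum degree at most $d$, where $d\ge2$. Suppose that every closed neighborhood has total length at most $\Lambda$. A uniformly random order has expected latency at most $\Lambda(2d+\ln n)/\ln d$.*

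*Proof.* Normalize $\Lambda=1$. By convexity, $d^{\ell(u)}\le1+(d-1)\ell(u)$. So the sum of $d^{\ell(u)}$ over the neighbors $u$ of any vertex is at most $2d$, and the sum of $d^{\ell(\gamma)}$ over all paths $\gamma$ with $j$ vertices is at most $n(2d)^j$. Each such path is increasing with probability $1/j!$. Hence $\mathbb E\,d^{\mathrm{Lt}}\le ne^{2d}$, and Jensen's inequality completes the proof. ∎

### 4.2 Hashed Orders

For a $w$-exclusive set $U$ and an integer $B\ge1$, the procedure HashOrder$(U,w,B)$ works as follows.

1. Pad each write-set with private dummy objects to size exactly $w$, and list it as $x_1,\dots,x_w$.
2. Give each object $x$ an independent uniform value $f(x)\in[B]$. The *cell* of a transaction is $(f(x_1),\dots,f(x_w))\in[B]^w$.
3. Order the cells uniformly at random. Sort the transactions by cell, breaking ties by identifier.

**Lemma 2.** *Let $w\ge2$. Suppose that the writers in $U$ of each object, including the dummy objects, have total length at most $\Lambda$, and that $\ell(U)\le B^w\Lambda$. Then HashOrder has expected latency at most $6w^3B^{w-1}\Lambda$.*

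*Proof.* Normalize $\Lambda=1$. Fix $j$ distinct cells, and let $Y$ be the total length of the transactions that land in them. We claim that
$$\mathbb E\,Y^r\le\prod_{i=0}^{r-1}(j+iw).$$
To see this, expand $Y^r$ over sequences of $r$ transactions and sum over the last transaction first. Given $i$ earlier transactions, those that share a written object with one of them have total length at most $iw$. Every other transaction lands in the $j$ cells with probability $j/B^w$, independently of the earlier ones. These other transactions contribute at most $j$, and the claim follows by induction.

By the binomial series,
$$\mathbb E\,e^{Y/(2w)}\le\sum_{r\ge0}\frac{2^{-r}}{r!}\prod_{i=0}^{r-1}\Big(\frac jw+i\Big)=2^{j/w}\le2^j .$$

Call two cells adjacent if some value occurs in both. Each cell is adjacent to at most $d=w^2B^{w-1}$ cells. A directed path visits an increasing sequence of distinct cells, in which consecutive cells are adjacent. Its length is at most the total length in those cells.

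There are at most $B^wd^{j-1}$ sequences of $j$ distinct, consecutively adjacent cells. Each is increasing with probability $1/j!$, independently of $f$. Therefore
$$\mathbb E\,e^{\mathrm{Lt}/(2w)}\le B^w\sum_{j\ge1}\frac{(2d)^j}{j!}\le B^we^{2d}.$$
Jensen's inequality gives $\mathbb E\,\mathrm{Lt}\le2w(2d+w\ln B)\le6w^3B^{w-1}$. ∎

### 4.3 The Scheduler

We may assume $P\le n$, since additional cores change neither the execution times nor $\Phi_k$. The replicas run Algorithm 1 with shared random bits, so they all obtain the same schedule.

> **Algorithm 1: The hashed scheduler**
>
> **ExclusiveOrder**$(U,w)$
> 1. If $w=1$, return any order.
> 2. Set $m=\min\{P,(n/\ln n)^{w/(2w-1)}\}$ and $B=\lceil(wm)^{1/w}\rceil$.
> 3. If $m=P$, all of $U$ is *hot*. Otherwise, a transaction is hot if it writes an object with more than $n/m$ writers in $U$.
> 4. Return HashOrder$(\text{hot},w,B)$, followed by a uniformly random order of the rest of $U$.
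>
> **MakeSchedule**$(\mathcal T)$
> 1. Let $U_0$ be the transactions that write $k$ objects. Start with ExclusiveOrder$(U_0,k)$.
> 2. For $j=1,\dots,J=\lceil2^k\ln P\rceil$, declare each object *open* or *closed* by a fresh fair coin. Let $U_j$ be the unplaced transactions whose written objects are all open and whose other objects are all closed. Append ExclusiveOrder$(U_j,k-1)$.
> 3. Append the remaining transactions in any order.

**Lemma 3.** *If $U\subseteq\mathcal T$ is $w$-exclusive, then ExclusiveOrder$(U,w)$ has expected latency $O(\Phi_w)\,\mathrm{Opt}_\ell$.*

*Proof.* If $w=1$, the conflict graph is a disjoint union of cliques, and the latency is at most $\mathrm{Opt}_\ell$.

Let $w\ge2$, and note that $\Phi_w=m^{1-1/w}$. The hot transactions have total length at most $wm\,\mathrm{Opt}_\ell$. This is immediate if $m=P$. Otherwise, it holds because at most $wm$ objects have more than $n/m$ writers. Lemma 2, with $\Lambda=\mathrm{Opt}_\ell$, bounds their expected latency by $O(m^{1-1/w})\,\mathrm{Opt}_\ell$.

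Other transactions exist only when $m=(n/\ln n)^{w/(2w-1)}$. Their conflict graph has degree at most $d=wn/m=w\Phi_w\ln n$, and $\ln d=\Omega(\ln n)$. Lemma 1, with $\Lambda=w\,\mathrm{Opt}_\ell$, gives the required bound. ∎

*Proof of Theorem 1(a).* The set $U_0$ is $k$-exclusive, because its members write every object they access. For $j\ge1$, the set $U_j$ is $(k-1)$-exclusive. Indeed, an object written by one member is open, so every member that accesses it also writes it.

A transaction reaches step 3 of MakeSchedule with probability at most $(1-2^{-k})^J\le1/P$. The expected total length placed in that step is thus at most $\mathrm{Opt}_\ell$. By Lemma 3 and (1), the expected slowdown is $O(\Phi_k+J\Phi_{k-1})$.

Finally, $J=O(1+\ln P)$ and $P\le n$. Both exponents in $\Phi_{k-1}$ are strictly smaller than the corresponding exponents in $\Phi_k$. Hence $J\Phi_{k-1}=O(\Phi_k)$. ∎

## 5 The Lower Bound

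We construct a block in which, under any order, each transaction quickly accumulates many ancestors. A sparse random set of stalls then contains a long chain.

### 5.1 The Hard Block

Take $m$ objects, where $m$ is sufficiently large in terms of $k$, and set
$$h=\lfloor m^{1-1/k}\rfloor,\qquad\lambda=\lceil\ln m\rceil,\qquad\Delta=h\lambda,\qquad t=\lceil\Delta^{3/4}\rceil .$$
Each transaction is a set of $k$ objects, all of which it reads and writes. Two transactions thus conflict exactly when they intersect.

A *template* consists of two maps $a,b$ from the objects to $[m]$ and a set $Q\subseteq[m]^2$ with $|Q|\le m$. We require that, for every object $y$, at most $6h$ objects $x$ satisfy $(a(x),b(y))\in Q$. A $k$-set *fits* the template if $(a(x),b(y))\in Q$ for all $x,y$ in it.

**Lemma 4.** *There is a block $H$ of $N=\Theta(m\Delta)$ transactions such that:*

- *(H1) every object belongs to at most $\Delta$ transactions;*
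- *(H2) every set $X$ of at most $kt$ objects contains at most $15|X|$ transactions;*
- *(H3) at most $6^km\lambda$ transactions fit any one template.*

A random block has these properties. The proof is in Appendix A.

### 5.2 Ancestors Accumulate Quickly

An *ordered set* is a subset $F\subseteq H$ with a partial order $\preceq$ in which intersecting transactions are comparable. Restricting or reversing the order gives another ordered set. Every transaction counts as its own ancestor and its own descendant.

**Lemma 5.** *If every member of an ordered set $F$ has at most $t$ descendants, then $|F|\le30m\lambda$. The same holds with ancestors in place of descendants.*

*Proof.* By reversal, it suffices to treat descendants. Rank the objects uniformly at random. Initially, each object holds itself as a label. Process $F$ along a linear extension of $\preceq$. When $e$ is processed, all its objects take the lowest-ranked label that any of them holds, and we say that $e$ *outputs* this label.

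A transaction that outputs $z$ either contains $z$ or intersects an earlier transaction that outputs $z$. By induction, it is a descendant of the first transaction containing $z$. So at most $t$ transactions output $z$, and they cover a set $X_z$ of at most $kt$ objects. By (H2),
$$|F|\le15\sum_z|X_z|.$$

Every object of $X_z$ holds $z$ at some time. The sum is therefore at most the total number of distinct labels held, counted separately for each object.

The label of an object is always the minimum of a set that grows over time and does not depend on the ranking. Its successive labels are thus prefix minima of a randomly ranked sequence of at most $m$ objects. Their expected number is at most $1+\frac12+\dots+\frac1m\le2\lambda$. ∎

The next lemma raises the threshold from $t$ to $\Delta$ at only a constant cost. This is what makes our bounds match. The idea is that a large set with few ancestors has a short description, in the form of a template, which (H3) rules out. Let $A=6^k+63$.

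**Lemma 6.** *If every member of an ordered set $F$ has at most $\Delta$ ancestors, then $|F|<Am\lambda$.*

*Proof.* Suppose otherwise. By passing to a subset, assume $|F|=Am\lambda$.

**(assigning ancestors)** We give objects $x$ sets $U_x$ of $t$ transactions each. A transaction is *full* once it belongs to $u=\lfloor t/\lambda\rfloor$ of these sets.

Process $F$ along a linear extension. At $e$, consider in turn each $x\in e$ that has no set yet. If $e$ currently has at least $t$ ancestors that are not full, let $U_x$ consist of $t$ of them. Call $e$ *early* if one of its objects still has no set after $e$ is processed.

At most $mt/u\le2m\lambda$ transactions ever become full. An early transaction has fewer than $t$ ancestors that never become full. By Lemma 5, at most $30m\lambda$ transactions are early and never full. So at most $32m\lambda$ are early.

If $e$ is not early and $x\in e$, then $U_x$ was chosen at a transaction that contains $x$ and was processed no later than $e$. Thus $U_x$ consists of ancestors of $e$.

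**(assigning descendants)** Call $e$ *late* if it has fewer than $t$ descendants. By Lemma 5, at most $30m\lambda$ transactions are late.

For each object $y$ that lies in a non-late transaction, let $D_y$ be the set of descendants of the last such transaction. Then $|D_y|\ge t$, and $D_y$ consists of descendants of every non-late $e\ni y$.

**(sampling)** Put each member of $F$ into a set $Z$ independently with probability $q=\Delta^{-2/3}$. We have $qt\ge\Delta^{1/12}$, while $m$ and $|F|$ are polynomial in $\Delta$. By Chernoff and union bounds, some choice of $Z$ satisfies all of the following:

- $|U_x\cap Z|\ge qt/2$ and $D_y\cap Z\ne\emptyset$, whenever these sets are defined;
- every member of $F$ has at most $2q\Delta$ ancestors in $Z$;
- $|Z|\le2q|F|<m$.

Let each $x$ that has a set spread one unit evenly over $U_x\cap Z$. A member of $Z$ receives at most $2u/(qt)\le2/(q\lambda)$. By integrality of bipartite flows, we can choose $a(x)\in U_x\cap Z$ so that each member of $Z$ is chosen at most $\lceil2/(q\lambda)\rceil\le3/(q\lambda)$ times.

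Choose any $b(y)\in D_y\cap Z$, and let $Q=\{(f,f')\in Z^2:f\preceq f'\}$. Identify $Z$ with a subset of $[m-1]$, and set all undefined values of $a$ and $b$ to $m$.

**(the template)** We have
$$|Q|\le2q\Delta|Z|\le4Am\lambda\Delta^{-1/3}\le m.$$
For each $y$, at most $2q\Delta\cdot3/(q\lambda)=6h$ objects $x$ satisfy $(a(x),b(y))\in Q$. So $(a,b,Q)$ is a template.

If $e$ is neither early nor late, then $a(x)\preceq e\preceq b(y)$ for all $x,y\in e$, and so $e$ fits. By (H3), $|F|\le(62+6^k)m\lambda$, a contradiction. ∎

Let $g=\lfloor N/(4Am\lambda)\rfloor$, and note that $g=\Theta(h)$.

**Lemma 7.** *Every ordered set with at least $N/4$ members contains disjoint nonempty layers $F_0,\dots,F_g$ such that, for $i\ge1$, each member of $F_i$ has at least $\Delta$ ancestors in $F_{i-1}$.*

*Proof.* Repeatedly remove, as the next layer, all transactions that have at most $\Delta$ ancestors among those remaining. A layer contains all minimal remaining transactions. By Lemma 6, it has fewer than $Am\lambda$ members. Hence $F_g$ is nonempty.

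Given $e\in F_i$, choose a minimal $f\preceq e$ among the transactions that remain after $F_{i-1}$ is removed. Just before that removal, $f$ had more than $\Delta$ remaining ancestors. By minimality, all of them except $f$ lie in $F_{i-1}$. ∎

### 5.3 Random Stalls Form Long Chains

Let $\beta=1/(2k\Delta)$. Choose a conflict-free set $M\subseteq H$ with probability proportional to $\beta^{|M|}$. This is the hard-core distribution on the conflict graph. We need only the following property.

> $(*)$ Condition on $M\cap U$, for any $U\subseteq H$. If $e\notin U$ intersects no member of $M\cap U$, then $e\in M$ with probability at least $1/(8k\Delta)$.

To verify it, first condition on the status of all transactions but one. That transaction belongs to $M$ with probability $\beta/(1+\beta)$ if none of its neighbors does, and with probability 0 otherwise. Now $e$ has at most $k\Delta$ neighbors. Under the conditioning in $(*)$, with probability at least $1/2$ none of them is in $M$. So $e\in M$ with probability at least $\beta/4$.

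**Lemma 8.** *Let $\varepsilon=1/(128k)$, and let $M$ be any random subset of $H$ satisfying $(*)$. Fix an ordered set $F$ with $|F|\ge N/2$. With probability $1-e^{-\Omega(m)}$, some chain of $F$ contains at least $\varepsilon g$ members of $M$.*

*Proof.* We explore $F$ in $r=\lfloor N/(4g\Delta)\rfloor$ rounds of $g$ steps each. Since $N/(4g\Delta)\ge Am/h\ge1$, the number of steps is $s=rg\ge N/(8\Delta)=\Omega(m)$.

Each step *lists* $\Delta$ transactions, so at least $N/4$ members of $F$ always remain unlisted. At the start of a round, apply Lemma 7 to the unlisted members and take any $e_g\in F_g$. For $i=g,\dots,1$, perform the following step:

1. List $\Delta$ ancestors of $e_i$ in $F_{i-1}$.
2. Inspect them one at a time, stopping if a member of $M$ is found.
3. If one is found, the step *succeeds*, and that transaction is $e_{i-1}$. Otherwise, let $e_{i-1}$ be any transaction on this list.

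The transactions found in one round lie on a chain. It suffices to show that at least $\varepsilon s$ steps succeed.

Call a step *spoiled* if more than $\Delta/2$ of its listed transactions intersect previously found members of $M$. The lists are disjoint, and each found member intersects at most $k\Delta$ transactions. The number of spoiled steps is therefore at most $2k$ times the number of successes.

By $(*)$, conditioned on any history, an unspoiled step succeeds with probability at least
$$1-\Big(1-\frac1{8k\Delta}\Big)^{\Delta/2}\ge1-e^{-1/(16k)}\ge4\varepsilon .$$

If fewer than $\varepsilon s$ steps succeed, then fewer than $s/64$ are spoiled. In that case the first $\lceil s/2\rceil$ unspoiled steps exist and contain fewer than $\varepsilon s$ successes. Comparing with a binomial variable of mean at least $2\varepsilon s$, this has probability at most $e^{-\varepsilon s/4}$. ∎

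### 5.4 Completing the Proof

*Proof of Theorem 1(b).* Let $m=\lfloor\min\{P,(n/\ln n)^{k/(2k-1)}\}\rfloor$. If $m$ is bounded by a constant, then so is $\Phi_k$, and there is nothing to prove. Otherwise, take the block $H$. We have $h=\Theta(\Phi_k)$ and
$$N\le m\Delta/k\le m^{2-1/k}\lambda/2\le n.$$

Draw independent hard-core sets $M_1,\dots,M_R$. Let $\ell_i$ equal $\Delta$ on $M_i$ and 1 elsewhere.

On its own, replica $i$ could run $M_i$ first, and then the classes of a greedy coloring with at most $k\Delta$ colors. This has latency at most $(k+1)\Delta$. The total length is at most $N+\Delta m/k\le m\Delta$, and $P\ge m$. By (1),
$$\mathrm{Opt}_{\ell_i}\le(k+2)\Delta .$$

Now fix $F\subseteq H$ with $|F|\ge N/2$, and a total order $<$ on $F$. Reachability in $S_<$ makes $F$ an ordered set, and each of its chains lies on a directed path. Say that replica $i$ *escapes* if $\mathrm{Lt}_{\ell_i}(S_<)<\varepsilon g\Delta$.

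By Lemma 8, the replicas escape independently, each with probability at most $e^{-cm}$, where $c>0$ depends only on $k$. So at least $R/100$ of them escape with probability at most
$$2^Re^{-cmR/100}\le e^{-cmR/200}.$$

There are at most $(N+1)^N=e^{O(m\Delta\lambda)}$ choices of $(F,<)$. Also, $\Delta\lambda=O(\Phi_k\ln^2(2\Phi_k))$. For large enough $C_k$, a union bound gives sets $M_i$ for which fewer than $R/100$ replicas escape under every choice. Each other replica has slowdown at least $\varepsilon g/(k+2)=\Omega(\Phi_k)$. ∎

The proof allows $F$ to be any half of the block, while $\mathrm{Opt}_{\ell_i}$ refers to the whole block. Deferring half of the transactions therefore does not avoid the bound.

**Corollary 1 (Fewer Replicas).** *For fixed $k\ge2$ and every $R$,*
$$\Omega\big(\min\{\Phi_k,\ R/\ln^2(2R)\}\big)\le\mathrm{PoD}_k(n,P,R)\le O\big(\min\{\Phi_k,R\}\big).$$

*Proof.* For the lower bound, decrease $m$ in the preceding proof until $\Delta\lambda=h\lambda^2$ is at most a sufficiently small constant times $R$. The upper bound follows from Theorems 1(a) and 2. ∎

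**Corollary 2 (Independent Stalls).** *In the block $H$, with $P\ge m$, let each transaction independently have length $\Delta$ with probability $1/(8k\Delta)$, and length 1 otherwise. Every fixed schedule has slowdown $\Omega(h/\ln h)$ with probability $1-o(1)$ as $m\to\infty$.*

*Proof.* Property $(*)$ holds, so Lemma 8 gives latency $\Omega(h\Delta)$ with probability $1-o(1)$. An object belongs to at least $\lambda$ stalled transactions with probability at most $1/\lambda!=o(1/m)$. If no object does, then the writers of each object have total length $O(\lambda\Delta)$, and the whole block has length $O(m\lambda\Delta)$. The greedy server of §2 then finishes in time $O(\lambda\Delta)$. ∎

## 6 Random Lengths and Graph Coloring

The preceding results concern the worst block. We now identify the quantity that governs each individual block when lengths are random. In this section $P\ge n\ge2$, and the lengths $X_v$ are independent positive random variables with finite means.

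**Definition 2.** For $\varphi:\mathcal T\to[0,\sigma]$ and $\tau>0$, let $G_\tau$ be the graph on $\mathcal T$ consisting of the conflicts $uv$ with $|\varphi(u)-\varphi(v)|<\tau$. We call $\varphi$ an *$X$-coloring of span $\sigma$* if, for every $\tau>0$, every component $K$ of $G_\tau$ satisfies
$$\sum_{v\in K}\Pr[X_v\ge\tau]\le1 .$$
Let $\chi_X(G)$ be $\mathbb E\max_vX_v$ plus the infimum span of an $X$-coloring.

Conflicting transactions may thus receive nearby colors, provided that the cluster they form is expected to contain at most one long transaction. If all lengths are 1, the condition says that conflicting transactions receive values at least 1 apart. In that case $\chi_X(G)$ is exactly the chromatic number.

**Theorem 3.** *For every block,*
$$\Omega\Big(\frac{\chi_X(G)}{\log^3n}\Big)\le\min_S\mathbb E\,\mathrm{Lt}_X(S)\le O\big(\chi_X(G)\log^2n\big).$$

The upper bound is obtained by sorting the transactions by color. The proof is in Appendix B.

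## 7 Related Work

Our model is that of Hay and Friedman [1]. Their equality between homogeneous latency and chromatic number is a form of the Gallai–Roy theorem [5]. Recent work on block scheduling [6] and on the makespan of transaction schedules [7] optimizes for one given timing of the workload. To our knowledge, the cost of sharing an order among different timings has not previously been determined.

Ren, Thomson and Abadi [2] study the drawbacks of deterministic execution experimentally. Helt et al. [8] prove that a backup can fall arbitrarily far behind its primary. Their bound comes from the backup scheduling at a coarser granularity, whereas our benchmark uses the same granularity as the replicas. Non-clairvoyant contention managers [9] do not know execution times, but they may resolve conflicts adaptively. For stochastic load balancing on $m$ machines, a gap of $\Omega(\log m/\log\log m)$ between fixed and adaptive assignments is known [10]. The gaps proved here are polynomial.

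Two works are especially close mathematically. Salamon and Galpin [11] show that converting a task graph to series-parallel form before its lengths are known can cause unbounded slowdown. They place large lengths on independent tasks that the conversion has ordered, and our grid argument uses the same idea.

Bucić et al. [12] prove that every edge ordering of $K_m$ has a monotone path of length $m^{1-o(1)}$. View the edges as transfers, and stall alternate edges of this path. With enough cores, this gives slowdown $n^{1/2-o(1)}$ when the lengths are chosen *after* the schedule. Theorem 1 shows that the exponent drops to $1/3$ when the lengths are fixed first. It also shows that the independence assumption in part (a) is necessary.

Several of our tools have established origins. Partitioning keys into a grid of cells is used in distributed matrix factorization [13] and in parallel joins [14]. Lemmas 1 and 2 use standard path counting and moment estimates; see [15] for the latter. The random minimum labels in Lemma 5 and Appendix B follow Cohen's technique for reachability sets [16]. Templates are in the spirit of the container method of Kleitman and Winston [17]. Clustered colorings are surveyed by Wood [18].

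## 8 Discussion

Choosing a good common order removes the vulnerability identified in [1], but having a common order at all carries a cost. We have determined that cost for bounded transactions with sufficiently many replicas, and for unrestricted transactions with any number of replicas. In both cases it is polynomial. For bounded transactions, hashing is optimal in the worst case up to a constant factor, so accurate time estimates cannot improve the order of the guarantee.

The lower bounds need substantial variation in execution times. If $\ell_0\le\ell_i\le\eta\ell_0$ for all $i$, then an optimal schedule for $\ell_0$ has slowdown at most $\eta$ on every replica. The proof of Theorem 1(b) uses $\eta=\Theta(\Phi_k\ln(2\Phi_k))$. Our bounds also assume that each replica executes the transactions itself, each after its conflicting predecessors. They do not cover systems that ship state changes or exploit commuting updates.

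Two quantitative gaps remain: the factor $\ln^2R$ in Corollary 1, and the logarithmic factors in Theorem 3. The latter theorem is structural and does not provide an efficient way to find a good $X$-coloring.

## Appendix A: Missing Proof from §5

*Proof of Lemma 4.* Include each $k$-set independently with probability $p=\Delta/(2m^{k-1})$. We use the relations
$$h^k\le m^{k-1}=\Delta^{k-o(1)},\qquad m\le\Delta^2.$$

**(size and H1)** The expected number of transactions is $\Theta(m\Delta)$. Each object lies in at most $\Delta/2$ of them in expectation. Chernoff and union bounds give $N=\Theta(m\Delta)$ and (H1) with probability $1-o(1)$.

**(H2)** For $1\le x\le kt$,
$$px^{k-1}\le\Delta^{-(k-1)/4+o(1)}\le\Delta^{-1/5}.$$
A given set of $x$ objects contains at least $15x$ transactions with probability at most
$$\Big(\frac{e\,p\,x^k}{15x}\Big)^{15x}\le\Delta^{-3x}.$$
There are at most $m^x\le\Delta^{2x}$ such sets. So (H2) fails with probability at most $\sum_{x\ge1}\Delta^{-x}=o(1)$.

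**(H3)** There are at most $m^{2m}(m^2+1)^m\le m^{5m}$ templates. At most $m(6h)^{k-1}$ of the $k$-sets fit any one template. The expected number of fitting transactions is thus at most
$$\frac{6^{k-1}m\lambda h^k}{2m^{k-1}}\le\frac{6^{k-1}m\lambda}{2}.$$
A binomial variable $Y$ satisfies $\Pr[Y\ge z]\le2^{-z}$ whenever $z\ge6\,\mathbb EY$. Taking $z=6^km\lambda$ shows that (H3) fails with probability at most $m^{5m}2^{-36m\lambda}=o(1)$. ∎

## Appendix B: Missing Proof from §6

Let $\mu=\mathbb E\max_vX_v$. The *$\tau$-mass* of a set $K$ is $\sum_{v\in K}\Pr[X_v\ge\tau]$.

### B.1 From Colorings to Schedules

Sort the transactions by an $X$-coloring $\varphi$ of span $\sigma$, and let $\Gamma=\sigma+\mu$. Put $\tau_j=2\Gamma/2^j$ for $1\le j\le J=\lceil\log_2n\rceil+1$. We bound the latency separately for each range of lengths.

**(small lengths)** The lengths below $\tau_J$ sum to at most $\Gamma$.

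**(large lengths)** By Markov's inequality, all lengths are below $2\Gamma$ with probability at least $1/2$. By independence,
$$\mu\ge\sum_v\mathbb E\big[X_v\mathbf 1\{X_v\ge2\Gamma\}\big]\Pr[X_u<2\Gamma\text{ for all }u\ne v].$$
The lengths of at least $2\Gamma$ therefore have expected sum at most $2\mu$.

**(lengths in $[\tau_j,2\tau_j)$)** The value of $\lfloor\varphi/\tau_j\rfloor$ splits any directed path into at most $2\Gamma/\tau_j$ pieces, each inside one component of $G_{\tau_j}$. Let $Y_K$ count the members of component $K$ with length at least $\tau_j$. This is a sum of independent indicators with mean at most 1, so $\mathbb E\,e^{Y_K}\le e^{e-1}$. Hence $\mathbb E\max_KY_K\le\ln n+2$. This range contributes at most $4\Gamma(\ln n+2)$ to the expected latency.

Summing over $j$ gives expected latency $O(\Gamma\log^2n)$.

### B.2 From Schedules to Colorings

Fix a schedule with expected latency $L$ and reachability order $\preceq$. Note that $\mu\le L$.

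**Lemma 9.** *For every $\tau>0$, there is a map $\psi_\tau$ from $\mathcal T$ to the integers between 0 and $O((L/\tau+1)\log^2n)$ with two properties. It is nondecreasing along $\preceq$, and every connected subgraph of $G$ on which it is constant has $\tau$-mass at most 1.*

*Proof.* **(layers)** Repeatedly remove, as a layer, all transactions whose remaining strict descendants have mass less than $1/2$. Each layer is closed under taking remaining descendants.

A transaction in any layer but the first has descendants of mass at least $1/2$ in the layer removed just before its own. To see this, take a maximal descendant among the transactions that survived that removal, as in Lemma 7.

Start in the last layer removed, and walk through the layers in reverse order of removal. At each step move to a descendant, choosing one with length at least $\tau$ if possible. Each step examines a new layer, so it finds such a descendant with conditional probability at least $1-e^{-1/2}>1/3$. The walk is a chain. Hence there are at most $3L/\tau+1$ layers.

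We give the layers disjoint ranges of values, increasing in reverse order of removal. It remains to handle one layer with $O(\log^2n)$ values.

**(one layer)** A member whose own mass is at least $1/2$ has no strict ancestor in the layer. Such members do not conflict with each other, and we give them the layer's first value.

Let $W_0$ be the rest of the layer. Any member of $W_0$, together with its descendants in $W_0$, has mass less than 1. Form $W_0\supseteq W_1\supseteq\cdots$ by retaining each member independently with probability $1/2$ at each stage. For $v\in W_0$, let $j(v)$ be the last index $j$ for which $v$ has an ancestor in $W_j$. Let $I(v)$ be the set of its ancestors in $W_{j(v)}$.

We have $\Pr[W_y\ne\emptyset]\le n2^{-y}$. For each $v$ and $j$, we also have $\Pr[j(v)=j,\ |I(v)|\ge y]\le2^{-y}$, since all of $I(v)$ must be discarded at the next stage. A union bound gives an outcome in which every $j(v)$ and every $|I(v)|$ is $O(\log n)$.

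Assign values according to the pairs $(j(v),|I(v)|)$, ordered lexicographically. If $u\preceq v$, then $j(u)\le j(v)$, and in case of equality $I(u)\subseteq I(v)$. The assignment is therefore nondecreasing, and comparable transactions with equal values have the same set $I$.

Conflicting transactions are comparable. So a connected subgraph with a constant value has a common ancestor in $W_0$, and its mass is less than 1. ∎

Let $\mathrm{rank}(v)\in[n]$ be the position of $v$ in a topological order. Put $\tau_j=2^jL/n$ for $0\le j\le\lceil\log_2n\rceil$, and define
$$\varphi(v)=\frac Ln\,\mathrm{rank}(v)+\sum_j2\tau_j\,\psi_{\tau_j}(v).$$
Its span is $O(L\log^3n)$. Every term is nondecreasing along $\preceq$, so the terms cannot cancel across a conflict. We check Definition 2 in three cases.

- If $\tau\le L/n$, then $G_\tau$ has no edges.
- If $\tau_j<\tau\le2\tau_j$, then $\psi_{\tau_j}$ is constant on each component of $G_\tau$. The component's $\tau$-mass is at most its $\tau_j$-mass, which is at most 1.
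- If $\tau>2L$, then $\prod_v\Pr[X_v<\tau]\ge1/2$ by Markov's inequality. The whole block then has $\tau$-mass at most $\ln2$.

Thus $\varphi$ is an $X$-coloring and $\chi_X(G)=O(L\log^3n)$. This completes the proof of Theorem 3. ∎
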